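# How much can a sandwich step gain in Bayesian robit regression?

Claude

*Autonomous unpublished manuscript*

**Abstract:** The robit model is the binary regression model based on Student's $t$ distribution with $\nu$ degrees of freedom. Under a normal prior, its posterior can be explored by a data augmentation (DA) algorithm with latent responses $z$ and latent weights $\lambda$. Roy [17] added a sandwich step that rescales $z$ alone, and preferred it to one that rescales both $z$ and $\lambda$. We study how much such steps can gain, in terms of spectral gaps and Dirichlet forms. Let $X$ be the $n\times p$ design matrix and let the prior precision be at least $cX^TX$. We prove that Roy's step gains at most a factor $1+(\nu+1)/(c\nu)$ on every data set, and that no reversible step leaving $\lambda$ unaltered gains more than twice this. If the prior mean is zero and $n\nu>p+2$, rescaling $\lambda$ as well gains at most a further factor $(n\nu+n-2)/(n\nu-p-2)$, whose limit $1+1/\nu$ is sharp. For unrestricted prior means and $\nu\ge1$ there is a dichotomy. The step based on the action $(g^a\lambda,g^bz)$ has, for each $c$, a gain bounded over all data sets if and only if $a\{(\nu+1)a+2b\}\le0$. Every other such action, including the one that Roy set aside, multiplies the spectral gap by a factor exponential in $n$, in an intercept-only model with a small fixed $c$ and a prior mean in conflict with the data.

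**AMS 2000 subject classifications:** Primary 60J22; secondary 62F15.

**Keywords and phrases:** Data augmentation, Dirichlet form, group action, parameter expansion, robit regression, sandwich algorithm, spectral gap.

## 1. Introduction

Let $Y_1,\dots,Y_n$ be independent binary responses with $P(Y_i=1)=F_\nu(x_i^T\beta)$. Here $F_\nu$ is the cdf of Student's $t$ distribution with known degrees of freedom $\nu>0$, and $x_i^T$ is the $i$th row of an $n\times p$ matrix $X$. This is the robit model [1, 10]. If $\phi$ is the $N_p(\mu,\Omega^{-1})$ prior density, the posterior density is
$$\pi(\beta)\propto\phi(\beta)\prod_{i=1}^nF_\nu(\eta_i),\qquad \eta_i=(2y_i-1)x_i^T\beta. \tag{1.1}$$
We measure the strength of the prior by a constant $c>0$ such that

**(A)** $\Omega-cX^TX$ is positive semidefinite,

and we put $\kappa=(\nu+1)/(c\nu)$. Every proper normal prior satisfies (A) for some $c$. The main example is $\Omega=cX^TX$.

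Roy [17] studied a DA algorithm for (1.1) that uses latent responses $z$ and latent weights $\lambda$. He proved geometric ergodicity under conditions that force $\kappa<1/n$. For $\mu=0$ he then accelerated the algorithm by a sandwich step [6, 11, 13] built from the group action $g(\lambda,z)=(\lambda,gz)$. He also considered the action $(g\lambda,gz)$, but set it aside on computational grounds. In his experiment the sandwich step made almost no difference for a large $c$ and a substantial difference for a small $c$.

The qualitative theory is now well developed. Mukherjee, Khare and Chakraborty [14] showed that, when $\nu>2$, the DA operator is trace class for all data and all normal priors. A sandwich step never increases the operator norm or the asymptotic variances [6], and for trace class chains it never increases any eigenvalue [8]. None of these results says how large the improvement can be, or whether the choice of action matters.

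For probit regression, the bounds of [3, 9] limit the possible improvement, because they show that DA itself is not very slow. That reasoning is unavailable here, since (1.1) can be multimodal and the spectral gap can be exponentially small. The comparison theorems for hybrid Gibbs samplers [2, 16] are closer to our purpose. Given $\lambda$, the DA algorithm makes a probit step, and those theorems give a uniform factor when the gap of that step is bounded below uniformly in $\lambda$. The probit bounds, however, degenerate as the weights grow. In the other direction, large gains have been obtained for mixture models from a step that exploits label symmetry [7]. The robit posterior has no such symmetry.

We obtain three results.

* Under (A), Roy's step gains at most a factor $1+\kappa$, however slow the DA chain is. Any reversible step that leaves $\lambda$ unaltered gains at most $1+2\kappa$.
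* If $\mu=0$ and $n\nu>p+2$, Roy's step is within an explicit factor of the step that rescales $\lambda$ and $z$ by two separate scalars. The factor does not involve $X$, $y$ or $\Omega$, and it tends to $1+1/\nu$ as $n/p\to\infty$.
* If $\mu$ is unrestricted and $\nu\ge1$, each action $(g^a\lambda,g^bz)$ either has bounded gain for every $c$, or has exponential gain on some data for small $c$. We find the exact boundary between the two cases. Roy's two actions lie on opposite sides of it.

Section 2 describes the algorithms and treats steps that fix the weights. Section 3 treats steps that rescale them, and Section 4 gives the example with exponential gain. Section 5 is a short discussion. The proofs are in the Appendices.

## 2. Sandwich steps that leave the weights unaltered

### 2.1. The algorithms

Let $\mathcal Z$ be the set of $z\in\mathbb R^n$ with $(2y_i-1)z_i>0$ for all $i$. Then (1.1) is the $\beta$ marginal of
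$$\pi(\beta,\lambda,z)\propto\phi(\beta)\prod_{i=1}^n\lambda_i^{(\nu-1)/2}\exp\Big[-\frac{\lambda_i}2\big\{\nu+(z_i-x_i^T\beta)^2\big\}\Big] \tag{2.1}$$
on $\mathbb R^p\times\mathbb R_+^n\times\mathcal Z$. Unless stated otherwise, expectations refer to (2.1), and norms and inner products to $L^2(\pi)$. Let $R$ be a Markov kernel that is reversible with respect to $\pi(\lambda,z)$. One iteration of the associated sandwich algorithm is as follows.

1. Draw $(\lambda,z)\sim\pi(\lambda,z\mid\beta)$.
2. Draw $(\lambda',z')\sim R((\lambda,z),\cdot)$.
3. Draw $\beta'\sim\pi(\beta\mid\lambda',z')$.

Omitting Step 2 gives the DA algorithm, whose Markov operator we call $K$. We shall use three kinds of sandwich operator.

* For $(a,b)\ne(0,0)$, $K_{a,b}$ is the Haar sandwich [6] for the action $(g^a\lambda,g^bz)$. Step 2 applies this action, with $g>0$ drawn from the density proportional to $\pi(g^a\lambda,g^bz)g^{n(a+b)-1}$. Roy's algorithm is $K_{0,1}$, and the one he set aside is $K_{1,1}$.
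* $K_*$ is the Haar sandwich for the two-parameter action $(u\lambda,vz)$, $u,v>0$. The use of both expansion parameters for this model goes back to Liu [10].
* $K_\circ$ is the idealized algorithm whose Step 2 keeps $\lambda$ and draws $z'$ exactly from $\pi(z\mid\lambda)$.

In the coordinates $w=(\log\lambda_i,\log|z_i|)_{i\le n}$ the groups act by translation, and a Haar step is a Gibbs update along a line or a plane. It is therefore well defined almost everywhere, for every $\mu$. In all three cases Step 2 redraws the latent data given a statistic $O$, which is either the orbit or $\lambda$. Hence these operators are positive semidefinite, and their Dirichlet forms $\mathcal E_S(f)=\langle f,(I-S)f\rangle$ are given by
$$\mathcal E_S(f)=E\operatorname{Var}\{f(\beta)\mid O\}. \tag{2.2}$$
The same is true of $K$, with $O=(\lambda,z)$. With the obvious abbreviations, $\mathcal E_K\le\mathcal E_{a,b}\le\mathcal E_*$ and $\mathcal E_{0,1}\le\mathcal E_\circ$.

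### 2.2. An upper bound on the gain

For a reversible operator $S$, let $\operatorname{Gap}(S)=\inf_f\mathcal E_S(f)/\operatorname{Var}f$. We define the *gain* of $S$ over $S'$ by
$$G(S,S')=\sup_f\frac{\mathcal E_S(f)}{\mathcal E_{S'}(f)}.$$
In both definitions $f$ ranges over the nonconstant functions in $L^2(\pi)$. Let $\sigma_S^2(h)$ be the asymptotic variance of the ergodic averages of $h$. It satisfies the standard identity $\sigma_S^2(h)+\operatorname{Var}h=2\sup_f\{2\operatorname{Cov}(f,h)-\mathcal E_S(f)\}$. Thus $G(S,S')\le G$ implies
$$\operatorname{Gap}(S)\le G\operatorname{Gap}(S'),\qquad \sigma^2_{S'}(h)+\operatorname{Var}h\le G\{\sigma_S^2(h)+\operatorname{Var}h\}$$
for all $h\in L^2(\pi)$.

**Theorem 1.** *Let $\nu>0$ and assume (A). If $S$ is a sandwich operator whose kernel $R$ leaves $\lambda$ unaltered, then $G(S,K)\le1+2\kappa$. If $R$ is also positive semidefinite, as it is for $K_{0,1}$ and $K_\circ$, then*
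$$G(S,K)\le1+\kappa=1+\frac{\nu+1}{c\nu}.$$

There is no further condition on $n$, $p$, $X$, $y$ or $\mu$. In particular, throughout the region where [17] establishes geometric ergodicity, the gain of Roy's step is less than $1+1/n$. In his numerical example with $\nu=3$ and $c\approx9.338$, the gain is less than $1.15$.

The proof, in Appendix B, also shows that under (A)
$$1/\operatorname{Gap}(K)\le1+2^{n+1}\kappa(1+2\kappa)^{n\nu/2}. \tag{2.3}$$
The left side is the gain of exact iid sampling over DA. It will serve as a benchmark in Section 4.

## 3. Sandwich steps that rescale the weights

Fix a point $(\lambda,z)$ of an orbit, and write the latent data on that orbit as $(u\lambda,vz)$. With respect to the product of Haar measure on the group and $d\beta$, the conditional density given the orbit is proportional to
$$u^{n(\nu+1)/2}v^n\exp\Big[-\frac u2\Big\{\nu\sum_i\lambda_i+Q\Big\}\Big]\phi(\beta),\qquad Q=\sum_i\lambda_i(vz_i-x_i^T\beta)^2. \tag{3.1}$$
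Our upper bounds come from convexity properties of (3.1).

### 3.1. Priors with mean zero

The case $\mu=0$ is the one for which [17] constructs sandwich algorithms. The next theorem shows that little is lost there by leaving the weights alone.

**Theorem 2.** *Let $\mu=0$ and $n\nu>p+2$. For all $X$, $y$, $\Omega$ and $(a,b)\neq(0,0)$,*
$$G(K_{a,b},K_{0,1})\le G(K_*,K_{0,1})\le\frac{n\nu+n-2}{n\nu-p-2}.$$

For Roy's data, where $n=7$, $p=2$ and $\nu=3$, the bound is $26/17$ whatever the value of $c$. Neither theorem can be improved much.

**Proposition 1.** *Let $\nu>0$, $p=1$, $x_i=y_i=1$ for all $i$, and $\Omega=cn$.*

1. *For each $c$, $\ \liminf_{n\to\infty}\liminf_{\mu\to\infty}G(K_\circ,K)\ge1+1/c$.*
2. *If $\mu=0$ and $n\nu>2$, then $\liminf_{c\to0}c\,G(K_{0,1},K)>0$.*
3. *If $\mu=0$, then $\liminf_{n\to\infty}\liminf_{c\to0}G(K_{-2,\nu+1},K_{0,1})\ge1+1/\nu$.*

So the best constant for positive steps in Theorem 1 lies between $1+1/c$ and $1+(1+1/\nu)/c$, and the limiting constant in Theorem 2 is exact. Theorem 2 and Proposition 1 are proved in Appendix C.

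### 3.2. Priors with arbitrary mean

Without the assumption $\mu=0$, the choice of action can matter a great deal.

**Theorem 3.** *Let $\nu\ge1$ and $(a,b)\ne(0,0)$.*

1. *Suppose that $a\{(\nu+1)a+2b\}\le0$. Then (A) implies $G(K_{a,b},K)\le C$, where $C<\infty$ depends only on $\nu,c,a,b$. If also $n\{1+(\nu+1)a/(2b)\}\ge1$, one may take $C=1+\kappa$.*
2. *Suppose that $a\{(\nu+1)a+2b\}>0$. For every sufficiently small $c$ there are a fixed prior mean and a sequence of intercept-only data sets, with $\Omega=cX^TX$, such that $\operatorname{Gap}(K_{a,b})\ge2^n\operatorname{Gap}(K)$ for all large $n$.*

The actions in part 1 are exactly those of the form $(v^{-s}\lambda,vz)$ with $0\le s\le2/(\nu+1)$. For them the power of $v$ in (3.1) is nonnegative, and the argument of the exponential is concave in $(v,\beta)$. Roy's action is the endpoint $s=0$. The other endpoint is the action that attains the limit in Proposition 1(3). Its exponent $2/(\nu+1)$ is the one that appears in Meng and van Dyk's [12] optimal EM algorithm for the univariate $t$ model.

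Part 1 is proved in Appendix D. Part 2 follows from Corollary 1 below.

## 4. An example with exponential gain

Let $p=1$ and $x_i=1$ for all $i$. Suppose that exactly $m$ responses are zero, where $1\le m\le n/2$. These data satisfy conditions A1 and A2 of [17]. For a large number $r$, take
$$\mu=-r,\qquad\Omega=cn,\qquad c=2\nu r^{-2}\log r. \tag{4.1}$$
The posterior has one well near $-r$, where the successes are treated as outliers, and another around the origin.

**Theorem 4.** *Let $\nu>0$ and $a\{(\nu+1)a+2b\}>0$. Put*
$$k=1+\frac{2b}a,\qquad\theta=\frac{\nu|k|}{\nu+\max(k,0)},$$
*so that $k>-\nu$ and $0\le\theta<\nu$. There are constants $C$ and $r_0$, depending only on $\nu$ and $k$, such that for $r\ge r_0$ and $1\le m\le n/2$,*
$$\operatorname{Gap}(K)\le\operatorname{Gap}(K_{0,1})\le\operatorname{Gap}(K_\circ)\le C^nr^{Cm}\Big(\frac{\log r}{r}\Big)^{n\nu},$$
$$\operatorname{Gap}(K_*)\ge\operatorname{Gap}(K_{a,b})\ge C^{-n}r^{-Cm}\,r^{-n\theta}.$$

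Every small $c$ has the form (4.1) for some large $r$, and then $c^{-1/2}\le r$. Dividing the two bounds gives the following.

**Corollary 1.** *In the setting of Theorem 4, let $m=1$ and $0<\varepsilon<\nu-\theta$. For each sufficiently small $c$, and all sufficiently large $n$,*
$$\frac{\operatorname{Gap}(K_{a,b})}{\operatorname{Gap}(K)}\ge\frac{\operatorname{Gap}(K_{a,b})}{\operatorname{Gap}(K_\circ)}\ge c^{-n(\nu-\theta-\varepsilon)/2}.$$

Thus one univariate draw that moves the weights can be exponentially better than an exact draw of the whole vector $z$ given the weights. For the action $(g\lambda,gz)$ that was set aside in [17], we have $\theta=3\nu/(\nu+3)$. For $(g\lambda,z)$ we have $\theta=\nu/(\nu+1)$, and for $(g^{-2}\lambda,gz)$ we have $\theta=0$.

The last case is extremal. By (2.3), for small $c$ and large $n$, even iid sampling gains at most $c^{-n(\nu+\varepsilon)/2}$ on any data set satisfying (A). The action $(g^{-2}\lambda,gz)$ therefore attains the largest possible exponent, $\nu/2$, in the limit $c\to0$.

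## 5. Discussion

For priors with mean zero and $n\nu$ well above $p+2$, our results support the choice made in [17]. Rescaling $z$ alone is within a small factor of rescaling both $z$ and $\lambda$, and a large gain over DA requires a small $c$. When the prior conflicts with the data, that choice can lose an exponential factor.

All our comparisons are per iteration and concern $L^2$ quantities, rather than the burn-in from a remote starting point. Theorem 4 does not say that the accelerated chain is fast, since its lower bound on the gap is still exponentially small in $n$. For $\nu<1$, Theorems 1, 2 and 4 remain valid, but we have not completed the classification in Theorem 3. It would also be interesting to know whether the constant in Theorem 3(1) can always be taken of order $1+1/c$.

## Appendix A: A variance bound for Student's t distribution

Write $\ell=\log F_\nu$ and $x^\pm=\max(\pm x,0)$, and let $f_\nu$ be the $t$ density. From the form of $f_\nu$, the function $\ell'$ is bounded and
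$$C_\nu^{-1}\le(1+\eta^-)^\nu F_\nu(\eta)\le C_\nu. \tag{A.1}$$

**Lemma 1.** *Let $\lambda$ be gamma with shape and rate $\nu/2$, and let $\epsilon\mid\lambda\sim N(0,1/\lambda)$. For all $\eta\in\mathbb R$,*
$$\operatorname{Var}(\lambda\epsilon\mid\epsilon>-\eta)=\ell''(\eta)+E(\lambda\mid\epsilon>-\eta)\le\frac{\nu+1}\nu.$$

*Proof.* Write $F_\nu(\eta)$ as the integral of the density of $(\lambda,\eta+\epsilon)$ over $\mathbb R_+^2$. Differentiating its logarithm twice gives the identity. Next, $E(\lambda\mid\epsilon)=(\nu+1)/(\nu+\epsilon^2)$. This settles the case $\eta\ge0$, where $\ell''\le0$.

Let $\eta=-t<0$. The function $f_\nu(t)(\nu+t^2)/(\nu t)$ vanishes at infinity and has derivative $-(1+t^{-2})f_\nu(t)$. Hence it is at least $1-F_\nu(t)$, which is a classical Mills ratio bound [18]. Thus $\ell'(\eta)\ge\nu t/(\nu+t^2)$. With $\psi=(\nu+1)t/(\nu+t^2)$, we get
$$\ell''=\ell'(\psi-\ell')\le\frac{\psi t}{\nu+t^2}.$$
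Therefore
$$\ell''(\eta)+E(\lambda\mid\epsilon>t)\le\frac{(\nu+1)(\nu+2t^2)}{(\nu+t^2)^2}\le\frac{\nu+1}{\nu}.\qquad\square$$

## Appendix B: Proof of Theorem 1

Put $\Gamma(f)=\nabla f^T\Omega^{-1}\nabla f$ and $\mathcal D(f)=E\,\Gamma(f)$. We use three standard facts.

* *Prékopa's theorem* [15]. Marginals of log-concave functions are log-concave.
* *The Brascamp–Lieb inequality* [5]. Under a density $e^{-\Phi}$ on an open convex set, with $\nabla^2\Phi$ positive definite, $\operatorname{Var}f\le E\{\nabla f^T(\nabla^2\Phi)^{-1}\nabla f\}$. Under any density equal to $\phi$ times a log-concave function, the Poincaré inequality $\operatorname{Var}f\le E\,\Gamma(f)$ holds.
* *Bounded perturbation* [4]. Suppose a density is multiplied by a function whose supremum is at most $A$ times its infimum, and is then renormalized. Its Poincaré constant grows by a factor of at most $A$.

The next lemma converts a gradient bound into a comparison with DA. Its first inequality is the usual Cramér–Rao argument.

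**Lemma 2.** *Assume (A). If $f$ is bounded, then $Kf$ is bounded, Lipschitz and $C^1$, and*
$$\mathcal D(Kf)\le\kappa\langle f,(K-K^2)f\rangle. \tag{B.1}$$
*If $S$ is a positive semidefinite Markov operator with $\mathcal E_S\le C\mathcal D$ on bounded Lipschitz functions, then $G(S,K)\le1+C\kappa$.*

*Proof.* Let $h=E(f\mid\lambda,z)$, so that $Kf=E(h\mid\beta)$. The density $\pi(\lambda,z\mid\beta)$ is obtained by translating in $z$ a density with integrable $z$-gradient, restricting it to a fixed set, and normalizing. It is therefore continuously differentiable in $\beta$ as an element of $L^1$, and
$$\nabla Kf(\beta)=\operatorname{Cov}\Big(h,\ \sum_ix_i\lambda_i(z_i-x_i^T\beta)\ \Big|\ \beta\Big).$$
The summands are conditionally independent. By the Cauchy–Schwarz inequality, Lemma 1 and (A), for every $e\in\mathbb R^p$,
$$(e^T\nabla Kf)^2\le\operatorname{Var}(h\mid\beta)\,\frac{\nu+1}\nu\,e^TX^TXe\le\kappa\operatorname{Var}(h\mid\beta)\,e^T\Omega e.$$
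So $\Gamma(Kf)\le\kappa\operatorname{Var}(h\mid\beta)$, which is bounded. Since $E\operatorname{Var}(h\mid\beta)=\langle f,Kf\rangle-\|Kf\|^2$, this proves (B.1).

Now put $t=C\kappa$ and write $f=Kf+(I-K)f$. The form $\mathcal E_S$ is nonnegative and is bounded by $\|\cdot\|^2$. Hence
$$\begin{aligned}\mathcal E_S(f)&\le(1+t^{-1})\mathcal E_S(Kf)+(1+t)\|(I-K)f\|^2\\&\le(1+t)\big\langle f,\{K-K^2+(I-K)^2\}f\big\rangle=(1+t)\mathcal E_K(f).\end{aligned}$$
Bounded functions are dense in $L^2(\pi)$, so the result follows. $\square$

*Proof of Theorem 1.* The density of $\beta$ given $\lambda$ is proportional to $\phi(\beta)$ times a product of normal cdfs evaluated at $\sqrt{\lambda_i}\,\eta_i$. This product is log-concave, so (2.2) gives
$$\mathcal E_\circ\le\mathcal D. \tag{B.2}$$
By Lemma 2, $\mathcal E_\circ\le(1+\kappa)\mathcal E_K$.

Let $R$ leave $\lambda$ unaltered, and put $h_0=E(f\mid\lambda,z)-E(f\mid\lambda)$. Since $R$ is self-adjoint and fixes functions of $\lambda$,
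$$\mathcal E_S(f)=\mathcal E_K(f)+\langle h_0,(I-R)h_0\rangle.$$
The last term is at most $2\|h_0\|^2$, and at most $\|h_0\|^2$ if $R$ is positive semidefinite. Finally, $\|h_0\|^2=\mathcal E_\circ(f)-\mathcal E_K(f)\le\kappa\mathcal E_K(f)$. $\square$

**Lemma 3.** *Under (A), $\operatorname{Var}f\le2^{n+1}(1+2\kappa)^{n\nu/2}\mathcal D(f)$ for all bounded Lipschitz $f$.*

*Proof.* Let $\delta=(1+2\kappa)^{-1/2}$, and replace each $F_\nu(\eta_i)$ in (1.1) by $F_\nu(\delta\eta_i)$. Lemma 1 gives $\ell''\le(\nu+1)/\nu$. So the negative logarithm of the new density has Hessian at least $(1-\delta^2\kappa)\Omega\succeq\Omega/2$, and its Poincaré constant is at most 2.

The ratio $F_\nu(\delta\eta)/F_\nu(\eta)$ lies in $[1/2,1]$ for $\eta\ge0$. It lies in $[1,\delta^{-\nu}]$ for $\eta<0$, because $\delta f_\nu(\delta t)\le\delta^{-\nu}f_\nu(t)$. Now apply bounded perturbation with $A=(2\delta^{-\nu})^n$. $\square$

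Inequality (2.3) follows from Lemmas 2 and 3, with $S$ the iid sampler.

## Appendix C: Proofs of Theorem 2 and Proposition 1

*Proof of Theorem 2.* The first inequality holds because $\mathcal E_{a,b}\le\mathcal E_*$. For the second, let $f(\beta)$ be bounded, and work conditionally on an orbit of the two-parameter group. Within it, the orbits of Roy's action are indexed by $u$. By (3.1), the density of $u$ is
$$e^{-\Phi(u)}\propto u^{n(\nu+1)/2-1}e^{-u\nu\sum_i\lambda_i/2}Z(u),\qquad Z(u)=\iint v^{n-1}e^{-uQ/2-\beta^T\Omega\beta/2}\,dv\,d\beta.$$
Substituting $\tilde v=\sqrt u\,v$ and $\tilde\beta=\sqrt u\,\beta$ gives
$$u^{(n+p)/2}Z(u)=\iint\tilde v^{\,n-1}\exp\Big\{-\frac12\sum_i\lambda_i(\tilde vz_i-x_i^T\tilde\beta)^2-\frac{\tilde\beta^T\Omega\tilde\beta}{2u}\Big\}\,d\tilde v\,d\tilde\beta.$$
The map $(x,u)\mapsto|x|^2/u$ is convex for $u>0$, so the integrand is jointly log-concave in $(u,\tilde v,\tilde\beta)$. By Prékopa's theorem the left side is log-concave in $u$. Therefore
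$$\operatorname{Var}(Q/2\mid u)=(\log Z)''(u)\le\frac{n+p}{2u^2},\qquad\Phi''(u)\ge\frac{n\nu-p-2}{2u^2}.$$

Let $h(u)=E(f\mid u)$. Then $h'(u)=-\operatorname{Cov}(f,Q/2\mid u)$, so $h'(u)^2\le(n+p)\operatorname{Var}(f\mid u)/(2u^2)$. The Brascamp–Lieb inequality gives
$$\operatorname{Var}h\le E\big(h'^2/\Phi''\big)\le\frac{n+p}{n\nu-p-2}\,E\operatorname{Var}(f\mid u).$$
Add $E\operatorname{Var}(f\mid u)$ to both sides, average over orbits and use (2.2). $\square$

*Proof of Proposition 1.* Under a measure $P_0$, let $N$ be standard normal and let $(\lambda_i,\epsilon_i)$ be copies of the pair in Lemma 1, all independent. Put $\beta=\mu+N/\sqrt{cn}$ and $z_i=\beta+\epsilon_i$. Then (2.1) is $P_0(\cdot\mid A)$, where $A=\{z_i>0\text{ for all }i\}$.

(1) As $\mu\to\infty$, $1_A\to1$ almost surely. For $f(\beta)=\beta$, dominated convergence gives $\mathcal E_\circ(f)\to1/(cn)$ and $\mathcal E_K(f)\to E_0(cn+\sum\lambda_i)^{-1}$. By the law of large numbers and bounded convergence, the ratio of these limits tends to $1+1/c$ as $n\to\infty$.

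For the other two parts, $\mu=0$ and $1_A\to1\{N>0\}$ almost surely as $c\to0$. Let $\tilde O$ be the orbit of $(\beta,\lambda,z)$ under the action $(v\beta,v^{-s}\lambda,vz)$. It determines the orbit of the latent data, so
$$\mathcal E_{-s,1}(f)\ge E\operatorname{Var}(f\mid\tilde O). \tag{C.1}$$

(2) Take $s=0$ and $f(\beta)=\beta$. Given $\tilde O$, $\beta$ is a constant multiple of a $\chi_{n+1}$ variable. Hence $\mathcal E_{0,1}(f)\ge E(\beta^2)\operatorname{Var}(\chi_{n+1})/(n+1)$. Moreover $cnE(\beta^2)\to1$, whereas $\mathcal E_K(f)\le E(1/\sum\lambda_i)\to\nu/(n\nu-2)$.

(3) Take $s=2/(\nu+1)$ and $f(\beta)=\log|\beta|$. Given $\tilde O$, the variable $f$ has a smooth density $e^{-U}$. By (2.1), in terms of the current values of the variables,
$$U''=\tfrac12s^2\nu\sum\lambda_i+\tfrac12(2-s)^2\sum\lambda_i\epsilon_i^2+2N^2.$$
By (C.1) and the Cramér–Rao and Jensen inequalities, $\mathcal E_{-s,1}(f)\ge1/EU''$. As $c\to0$, $EU''\to2n\nu/(\nu+1)+2$.

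Next let $n\ge2$, $\bar z=\sum\lambda_iz_i/\sum\lambda_i$ and $D=\sum\lambda_i(z_i-\bar z)^2$. The ratio $\bar z/\sqrt D$ is invariant under Roy's action. So, for any constant $d$,
$$\mathcal E_{0,1}(f)\le E\big(\tfrac12\log D-d-\log|\bar z/\beta|\big)^2.$$
Under $P_0$, $D$ is $\chi^2_{n-1}$ and is independent of $N$. Also
$$\log|\bar z/\beta|=\log|N+\sqrt{cn}\,\bar\epsilon|-\log|N|,$$
where $\bar\epsilon=\bar z-\beta$ is independent of $N$ and $|\bar\epsilon|\le\max_i|\epsilon_i|$. This tends to zero almost surely and has bounded fourth moment, so it tends to zero in $L^2(P_0)$. Hence $\limsup_{c\to0}\mathcal E_{0,1}(f)\le\operatorname{Var}(\frac12\log\chi^2_{n-1})$, which is asymptotic to $1/(2n)$. Taking the ratio of the two bounds completes the proof. $\square$

## Appendix D: Proof of Theorem 3(1)

Put $s=-a/b$, so that $0\le s\le2/(\nu+1)\le1$. Theorem 1 covers $s=0$, so let $s>0$. By (3.1), the Lebesgue density of $(v,\beta)$ given the orbit $O$ is proportional to
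$$v^{\alpha-1}e^{-T/2}\phi(\beta),\qquad\alpha=n\Big\{1-\frac{s(\nu+1)}2\Big\}\ge0,\qquad T=\frac{\nu\sum\lambda_i+Q}{v^s}. \tag{D.1}$$
The function $T$ is convex in $(v,\beta)$. Indeed, it has the form $|x|^2/t$ with $x$ affine and $t=v^s$ concave, and $|x|^2/t$ is jointly convex and nonincreasing in $t$. If $\alpha\ge1$, Prékopa's theorem shows that the density of $\beta$ given $O$ is $\phi$ times a log-concave function. Then $\mathcal E_{a,b}\le\mathcal D$, and Lemma 2 gives the bound $1+\kappa$.

In general, and always when $s=2/(\nu+1)$, we must deal with the factor $v^{-1}$. We shall show that $\mathcal E_{a,b}\le C\mathcal D$ on bounded Lipschitz functions, which suffices by Lemma 2. All constants $C,C_1,\dots$ depend only on $\nu$, $c$ and $s$. Let $(v,\beta)$ and $(v',\beta')$ be conditionally independent draws from (D.1), and put $\Delta=\log(v'/v)$. Then $\mathcal E_{a,b}(f)=\frac12E\{f(\beta)-f(\beta')\}^2$.

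*Step 1: short moves.* Fix $M>0$ and consider the windows $jM\le\log v<(j+2)M$, $j\in\mathbb Z$. On each window $v^\alpha e^{-T/2}$ is log-concave, and $v^{-1}$ varies by a factor of at most $e^{2M}$. So the law of $\beta$ given $O$ and a window has Poincaré constant at most $e^{2M}$. Every pair with $|\Delta|\le M$ lies in a common window, and every point lies in two windows. Summing over windows gives
$$\tfrac12E\big[\{f(\beta)-f(\beta')\}^2;\,|\Delta|\le M\big]\le2e^{2M}\mathcal D(f). \tag{D.2}$$

*Step 2: long moves are rare.* Let $\gamma$ be the prior measure and $W=\log(d\pi/d\gamma)$. By (A), $\Gamma(W)\le B^2:=n\|\ell'\|_\infty^2/c$. With $\bar W=\int W\,d\gamma$, Gaussian concentration [4] states that $\int e^{tW}d\gamma\le e^{t\bar W+t^2B^2/2}$. Since $\int e^Wd\gamma=1$, we have $-B^2/2\le\bar W\le0$. Hence
$$\int e^{tW}d\gamma\le e^{(|t|+t^2)B^2/2},\qquad t\in\mathbb R. \tag{D.3}$$

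Under (2.1), given $\beta$ and $z$, the weight $\lambda_i$ is a $\chi^2_{\nu+1}$ variable divided by $\nu+(z_i-x_i^T\beta)^2$. Integrating over the truncated $t$ law of $z_i$ and using (A.1), we get
$$E(\lambda_i^{\pm\nu/4}\mid\beta)\le C(1+\eta_i^-)^{\mp\nu/2}\le C'F_\nu(\eta_i)^{\pm1/2}.$$
Let $H$ and $H'$ be the sums of the logarithms of the weights in the two draws. Each draw has marginal law (2.1), and $H-H'=ns\Delta$. By (D.3),
$$Ee^{\nu H/4}\,Ee^{-\nu H'/4}\le C'^{\,2n}\int e^{3W/2}d\gamma\int e^{W/2}d\gamma\le e^{2C_1n}.$$
The Cauchy–Schwarz inequality gives $Ee^{\nu ns\Delta/8}\le e^{C_1n}$. Since $\Delta$ is symmetric,
$$P(|\Delta|>M)\le2\exp\{n(C_1-\nu sM/8)\}. \tag{D.4}$$

*Step 3: functions with small support.* Let $q$ be bounded and Lipschitz, and suppose that $A=\{q\ne0\}$ has $\pi(A)\le e^{-3B^2-8}$. We claim that
$$\|q\|^2\le\mathcal D(q). \tag{D.5}$$
By the Cauchy–Schwarz inequality and (D.3), $\gamma(A)\le\pi(A)^{1/2}e^{B^2/2}\le e^{-B^2-4}$. The Gaussian logarithmic Sobolev inequality [4] states that $\operatorname{Ent}_\gamma(\omega^2)\le2\int\Gamma(\omega)\,d\gamma$. Apply it to $\omega=qe^{W/2}$, and bound the entropy below by Jensen's inequality. This gives
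$$(B^2+4)\|q\|^2\le\|q\|^2\log\frac1{\gamma(A)}\le\operatorname{Ent}_\gamma(\omega^2)\le4\mathcal D(q)+B^2\|q\|^2,$$
which proves (D.5).

*Step 4: truncation.* Let $f$ be bounded and Lipschitz, with $Ef=0$ and $\mathcal D(f)=1$. By Lemma 3 and Chebyshev's inequality, there is a $C_2$ such that $\pi(|f|>e^{C_2n})\le e^{-3B^2-8}$. Let $\tilde f$ be $f$ truncated at $\pm e^{C_2n}$. Both $\mathcal D(\tilde f)$ and $\mathcal D(f-\tilde f)$ are at most 1. By (D.2) and (D.5),
$$\mathcal E_{a,b}(f)\le2\mathcal E_{a,b}(\tilde f)+2\|f-\tilde f\|^2\le4e^{2M}+4e^{2C_2n}P(|\Delta|>M)+2.$$
Take $M=8(C_1+2C_2)/(\nu s)$. By (D.4), the right side is at most $4e^{2M}+10$. $\square$

## Appendix E: Proof of Theorem 4

Put $L=\log r$, and take $r$ large throughout. Write $A\lesssim B$ if $A\le C^nr^{Cm}B$ for some $C=C(\nu,k)$, and $A\approx B$ if this holds in both directions. Since $m\ge1$, this notation absorbs fixed powers of $n$ and $r$.

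*Step 1: the shape of the posterior.* Define
$$V(\beta)=\tfrac12nc(\beta+r)^2+(n-m)\nu\log(1+\beta^-)+m\nu\log(1+\beta^+)-n\nu L.$$
For $\beta<0$, $V'$ has the sign of the concave quadratic $nc(\beta+r)(1-\beta)-(n-m)\nu$. This quadratic is negative at $-r$ and at $-1$, and positive at $-r/2$. Call its roots $\xi_1\in(-r,-r/2)$ and $\xi_2\in(-r/2,-1)$. Since $V$ increases on $[0,\infty)$, the function $e^{-V}$ is unimodal on each of
$$I_1=(-\infty,\xi_2],\qquad I_2=[\xi_2,\infty),$$
with modes $\xi_1$ and $0$.

We have $V(0)=0$ and $V(\xi_1)\ge-m\nu L-n\nu\log2$, so $e^{-V}\lesssim1$ everywhere. On the unit intervals
$$J_1=[-r,1-r]\subset I_1,\qquad J_2=[-1,0]\subset I_2$$
we have $V\le Cn$. Also $V'\ge ncr\ge1/r$ on $(0,\infty)$, and $V'\le-1/r$ on $(-\infty,-2r)$. It follows that $\int e^{-V}\approx1$. By (A.1),
$$\pi(\beta)\approx e^{-V(\beta)},\qquad\text{and}\qquad\pi(\beta)\approx1\ \text{ on }J_1\cup J_2. \tag{E.1}$$
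The same normalization shows that the joint density of $\beta$ and $w=(\log\lambda_i,\log|z_i|)_{i\le n}$ satisfies
$$\pi(\beta,w)\approx r^{n\nu}e^{-nc(\beta+r)^2/2}\prod_i\lambda_i^{(\nu+1)/2}|z_i|\,e^{-\lambda_i\{\nu+(z_i-\beta)^2\}/2}. \tag{E.2}$$

*Step 2: the upper bound.* Let $f$ be 0 to the left of $[-r/L-1,-r/L]$, 1 to its right, and linear on it. This interval lies between $J_1$ and $J_2$, so $\operatorname{Var}f\ge\pi(J_1)\pi(J_2)\gtrsim1$. On the interval, $\beta+r\ge r(1-2/L)$, and hence $V\ge(n-m)\nu\log(r/L)-4n\nu$. By (B.2),
$$\mathcal E_\circ(f)\le\frac1{cn}\int f'^2\pi\lesssim(L/r)^{n\nu}.$$
This proves the first assertion.

*Step 3: mixing within the wells.* Now let $f$ be any bounded function. Put $\mathcal E=\mathcal E_{a,b}(f)$ and $h=Kf$. Since $0\preceq K\preceq I$ and $\mathcal E_K(f)\le\mathcal E$, we have, using (B.1) for the second inequality,
$$\|f-h\|^2\le\mathcal E,\qquad\int h'^2e^{-V}\lesssim\mathcal E. \tag{E.3}$$
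Let $f_j$ and $h_j$ be the Lebesgue averages of $f$ and $h$ over $J_j$. By (E.1) and (E.3), $(f_j-h_j)^2\lesssim\mathcal E$.

Take $\beta\in I_j\cap[-2r,0]$ and $\beta'\in J_j$. By unimodality, between these two points
$$e^{-V}\ge\min\{e^{-V(\beta)},e^{-V(\beta')}\}\gtrsim e^{-V(\beta)}.$$
Apply the Cauchy–Schwarz inequality to the integral of $h'$ from $\beta'$ to $\beta$, and average over $\beta'$. This gives
$$\{h(\beta)-h_j\}^2e^{-V(\beta)}\lesssim\mathcal E,\qquad\beta\in I_j\cap[-2r,0]. \tag{E.4}$$

For the right tail, put $q=h-h_2$. Since $V'\ge1/r$ there, integration by parts gives
$$\frac1r\int_0^\infty q^2e^{-V}\le q(0)^2+2\int_0^\infty qq'e^{-V}\le q(0)^2+\frac1{2r}\int_0^\infty q^2e^{-V}+2r\int_0^\infty h'^2e^{-V}.$$
By (E.3) and (E.4), $\int_0^\infty q^2e^{-V}\lesssim\mathcal E$. The tail $(-\infty,-2r]$ is treated in the same way, with $q=h-h_1$. Thus $\int_{I_j}(h-h_j)^2\pi\lesssim\mathcal E$ for $j=1,2$, and consequently
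$$\operatorname{Var}f\le\|f-f_1\|^2\lesssim\mathcal E+(f_1-f_2)^2. \tag{E.5}$$

*Step 4: crossing along orbits.* Put $\tau=\nu/(\nu+k^+)\in(0,1]$, so that $\nu(1-\tau)=k^+\tau$ and $\theta=|k|\tau$. Define two unit cubes in the $w$ coordinates by requiring, for all $i$,
$$\begin{aligned}B_1:&\quad\lambda_i\in r^{-2}[1,e],&&|z_i|\in r^{1-k^+\tau}[1,e],\\B_2:&\quad\lambda_i\in r^{-2(1-\tau)}[1,e],&&|z_i|\in r^{1-\tau-k^-\tau}[1,e].\end{aligned}$$
The group element $g=r^{2\tau/a}$ has $g^a=r^{2\tau}$ and $g^b=r^{(k-1)\tau}$, so it translates $B_1$ onto $B_2$. The function $\bar f(w)=E(f\mid O)$ is constant on orbits. It therefore has the same Lebesgue average, say $d$, over both cubes.

On both $J_1\times B_1$ and $J_2\times B_2$, the quantities $\lambda_i\{\nu+(z_i-\beta)^2\}$ are bounded by a constant, whatever the sign of $z_i$. The factor $e^{-nc(\beta+r)^2/2}$ is at least $e^{-nc/2}$ on $J_1$ and at least $r^{-n\nu}$ on $J_2$. So (E.2) gives
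$$\begin{aligned}\pi(\beta,w)&\gtrsim r^{n\{\nu-(\nu+1)+1-k^+\tau\}}\ge r^{-n\theta}&&\text{on }J_1\times B_1,\\\pi(\beta,w)&\gtrsim r^{-n\{\nu(1-\tau)+k^-\tau\}}=r^{-n\theta}&&\text{on }J_2\times B_2.\end{aligned}$$
By (2.2) and Jensen's inequality, for $j=1,2$,
$$\mathcal E\ge\int_{J_j\times B_j}\{f(\beta)-\bar f(w)\}^2\pi(\beta,w)\,d\beta\,dw\gtrsim r^{-n\theta}(f_j-d)^2.$$
Hence $(f_1-f_2)^2\lesssim r^{n\theta}\mathcal E$, and (E.5) yields $\operatorname{Var}f\lesssim r^{n\theta}\mathcal E_{a,b}(f)$. Bounded functions are dense in $L^2(\pi)$, so the second assertion follows. $\square$
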